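# Polynomial smoothing of mean residual life functions without spurious crossings

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional mean residual life (MRL) functions are often compared after the underlying survival estimates have been smoothed with Bernstein polynomials. This step can reverse the order of two MRL functions. We ask how accurate a polynomial smoother of degree $N$ can be if it may neither reverse an order nor create a crossing. For lifetimes on a fixed bounded interval, we construct such a smoother whose uniform error is $O\{(\log N/N)^{3/4}\}$ for nonincreasing MRL functions, and whose bias at interior ages is $O\{(\log N/N)^{3/2}\}$ for Lipschitz densities. The Bernstein orders are $N^{-1/2}$ and $N^{-1}$. The construction also gives variation diminishing polynomial operators with uniform error $O\{(\log N/N)^{3/2}\}$ on $C^2[0,1]$. We prove a lower bound of order $\log N/N$ for the uniform MRL error, and leave the optimal exponent open.

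**Keywords** Bernstein polynomials · Crossings · Mean residual life · Smoothing · Total positivity

## 1 Introduction

Two groups of patients can be compared through their remaining life expectancies. The comparison may change with age, and a crossing of the two curves then has a direct interpretation: the group with the better outlook at diagnosis no longer has it among survivors.

Throughout, time is rescaled so that lifetimes lie in $(0,1]$. For a distribution $F$ with survival function $S_F$, the mean residual life (MRL) function is

$$m_F(t)=\frac{R_F(t)}{S_F(t)},\qquad R_F(t)=\int_t^1S_F(u)\,du,\qquad 0\le t<1,$$

with $0/0=0$. Where $S_F>0$, the inversion formula (Hall and Wellner 1981) reads

$$R_F(t)=m_F(0)\exp\Big\{-\int_0^t m_F(u)^{-1}du\Big\}.\tag{1}$$

McLain and Ghosh (2011) estimate the conditional MRL function from censored data by smoothing a generalized product-limit estimator with Bernstein polynomials. They choose this basis for its shape preserving properties, and use the smoothed curves to describe how a covariate effect changes with age. Their procedure raises two questions. Can the smoothing itself create a crossing? If this is forbidden, must one accept the slow convergence of Bernstein polynomials? We show that the answers are yes and no, respectively.

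Related smoothers have been studied by Chaubey and Sen (1999), Babu et al (2002) and Leblanc (2012), with the emphasis on a single curve. The control of crossings goes back to the variation diminishing methods of Schoenberg (1959); see also Karlin (1968) and Cottin et al (1999).

Two results suggest that Bernstein's order $1/N$ cannot be improved. Carnicer and Peña (1993) show that the Bernstein basis is optimal among normalized totally positive bases of the full polynomial space. Berens and DeVore (1980) show that the Bernstein operator has the least error on $t^2$ among operators of degree $N$ that fix linear functions and preserve nonnegativity of the derivatives of every order. We know of no published variation diminishing polynomial operator with a better uniform order. Positivity alone only rules out $o(N^{-2})$ (Korovkin 1960). Our operators attain $(\log N/N)^{3/2}$, and use a proper subspace of the polynomials of degree $N$.

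Sect. 2 describes the limitations of Bernstein smoothing. Sect. 3 gives the new smoother, its properties and a consequence for censored data. Sect. 4 discusses what remains open. All proofs are in the appendix.

## 2 Bernstein smoothing of the MRL function

A *smoother of degree $N$* is a Markov kernel $L$ on $(0,1]$ such that every $S_{LF}$ agrees on $[0,1)$ with a polynomial of degree at most $N$. An atom at 1 is allowed. Since $LF$ is a distribution, $m_{LF}$ is always a proper MRL function.

For two functions or sequences, write $u\preceq v$ if, whenever $u$ takes strictly alternating signs at $k\ge1$ increasing arguments, $v$ takes the same signs in the same order at some $k$ increasing arguments. We call $L$ *crossing diminishing* if

$$m_{LF}-m_{LG}\preceq m_F-m_G\quad\text{for all }F,G.\tag{2}$$

Such a smoother never increases the number of crossings. Taking $k=1$ shows that it also preserves the order $m_F\le m_G$.

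The Bernstein smoother is given by

$$S_{B_NF}(t)=\sum_{k=0}^NS_F(k/N)\binom Nkt^k(1-t)^{N-k}.$$

It violates (2) for every $N\ge2$. Fix $1\le k<N$, let $F$ be the point mass at $(k+\frac14)/N$, and let $G$ put equal masses at $k/N$ and $(k+1)/N$. Then $m_F\le m_G$, because $m_G(t)+t\ge(k+\frac12)/N$. Now $B_NF$ is the Beta$(k+1,N-k)$ law, while $B_NG$ is an equal mixture of this law and Beta$(k,N-k+1)$. The latter is strictly smaller in likelihood ratio order. Hence $m_{B_NF}>m_{B_NG}$ at every age.

The smoother is also slow. It turns the point mass at $1/2$ into a beta law, with an MRL error of order $N^{-1/2}$ at $t=1/2$. For $S=S_F\in C^2[0,1]$ and $S(t)>0$, Voronovskaya's formula gives

$$m_{B_NF}(t)-m_F(t)=\frac{\int_t^1u(1-u)S''(u)\,du-m_F(t)\,t(1-t)S''(t)}{2NS(t)}+o(N^{-1}).$$

## 3 Crossing diminishing smoothing of the MRL function

A matrix or kernel is *totally positive* (TP) if all its minors are nonnegative, and *strictly* TP if they are positive.

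Let $p_1,\dots,p_J$ be continuous densities on $[0,1]$ such that $p_j(t)$ is strictly TP for $0<t<1$. Their means satisfy $0<\xi_1<\dots<\xi_J<1$. Put $\xi_0=0$, $\xi_{J+1}=1$, $I_j=[\xi_{j-1},\xi_j]$ and $d_j=\xi_j-\xi_{j-1}$. With $\bar P_j(t)=\int_t^1p_j$, $\bar P_0=0$ and $\bar P_{J+1}=1$, the functions

$$\psi_j=\bar P_j-\bar P_{j-1},\qquad 1\le j\le J+1,$$

sum to one and have integrals $d_j$. Define a smoother by

$$S_{LF}(t)=\sum_{j=1}^{J+1}s_j\psi_j(t),\qquad s_1=1,\qquad s_j=\frac1{d_j}\int_{I_j}S_F\quad(j\ge2),\tag{3}$$

and a companion operator on $C[0,1]$ by

$$Vg(t)=g(1)-\sum_{j=1}^{J+1}\frac{g(\xi_j)-g(\xi_{j-1})}{d_j}\int_t^1\psi_j.\tag{4}$$

**Lemma 1** *(Crossings) The smoother (3) is crossing diminishing. The operator (4) fixes linear functions and is variation diminishing, that is, $Vg\preceq g$ for all $g$.*

With Beta$(j,N-j+1)$ densities, Lemma 1 repairs the Bernstein smoother by replacing point values with cell averages. To gain accuracy we need much narrower polynomial densities that are still TP.

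Let $\phi_v$ be the centered normal density with variance $v$, and set

$$\lambda=\lceil4\log J\rceil,\qquad Q(x)=\Big(\frac{2+\cos2\pi x}{3}\Big)^{5\lambda},\qquad \mathcal Tf=\phi_{1/\lambda}*(Qf).$$

Let $a=\mathcal T^J\phi_{1/\lambda}/\Xi$, where $\Xi$ makes $a$ a probability density. Let $K$ be the density of

$$Y=X+\Pi-U+\mathcal N,\tag{5}$$

where the four terms are independent, $X$ has density $a$, $\Pi$ is Poisson with mean one, $U$ is uniform on $[0,1]$, and $\mathcal N$ is standard normal. With $\hat K(u)=\int e^{-iux}K(x)\,dx$, define the real polynomial

$$K^*(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat K(u)\sum_{l=0}^D\frac{(iux)^l}{l!}\,du,\qquad \Omega=AJ^{1/3}\log J,\quad D=\lceil10\,\Omega J\rceil.\tag{6}$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Lemma 2** *(Polynomial kernel) There is an absolute constant $A$ such that, for all large $J$:*

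*(I) $K(x)\le Ce^{-|x|}$ for all $x$, and $K\ge c$ on $[-1,0]$;*

*(II) $|K^*-K|\le J^{-J}$ on $[-J,J]$;*

*(III) $K^*(x-j)$ is strictly TP for $x\in[0,J]$ and $j\in\{1,\dots,J\}$.*

The idea is as follows. The Poisson term helps to make total positivity stable under errors of size $J^{-CJ}$, so frequencies at which $\hat K$ is that small can be discarded. With Gaussian decay of $\hat K$, this would happen only beyond $J^{1/2}$. In $\mathcal T$, multiplication by $Q$ stops the density from spreading, but shifts frequencies by only $O(\log J)$. A high frequency can therefore be reached only in many steps, and it is damped at each of them. The resulting decay is cubic in the exponent, which accounts for $J^{1/3}$ in (6).

Given $N$, take the largest $J$ for which $D+2\le N$, and let $p_j(t)$ be proportional to $K^*(Jt-j)$ on $[0,1]$. Write $L_N$ and $V_N$ for the resulting maps (3) and (4). Since $D\le CJ^{4/3}\log J$,

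$$J^{-1}\le Cw_N,\qquad w_N=(\log N/N)^{3/4}.$$

**Theorem 1** *(Variation diminishing approximation) For all large $N$, the linear operator $V_N$ maps $C[0,1]$ into the polynomials of degree at most $N$, fixes linear functions and is variation diminishing. For every $g\in C^2[0,1]$,*

$$\|V_Ng-g\|_\infty\le C\Big(\frac{\log N}{N}\Big)^{3/2}\|g''\|_\infty.$$

**Theorem 2** *(MRL smoothing) For all large $N$, $L_N$ is a crossing diminishing smoother of degree $N$. Moreover:*

*(I) if $m_F$ is nonincreasing, then $\sup_{0\le t<1}|m_{L_NF}(t)-m_F(t)|\le Cw_N$;*

*(II) if $F$ has a Lipschitz density on $[0,1]$, then $m_{L_NF}-m_F=O(w_N^2)$ uniformly on compact subsets of $\{t>0:S_F(t)>0\}$.*

The next bound applies to every polynomial method, whether or not it is linear or controls crossings.

**Theorem 3** *(Lower bound) Let $F$ be the point mass at $1/2$, whose MRL function is nonincreasing. For all large $N$, if $S_H$ is a survival function that agrees on $[0,1)$ with a polynomial of degree at most $N$, then $\sup_t|m_H(t)-m_F(t)|\ge c\log N/N$.*

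Property (2) is deterministic. It therefore holds in every sample for product-limit estimates at any two covariate values, provided both are smoothed with the same $N$ and time scale. The first-order asymptotics can also be retained.

**Corollary 1** *(Asymptotic equivalence) Let $F$ have a Lipschitz density on $[0,1]$, and let $\hat F_n$ be random distributions on $(0,1]$. Suppose that $r_n\to\infty$ and that $r_n(S_{\hat F_n}-S_F)$ converges weakly, in the supremum norm on $[0,1)$, to a process with uniformly continuous paths. If $N\to\infty$ and $r_nw_N^2\to0$, then for each $t>0$ with $S_F(t)>0$,*

$$r_n\{m_{L_N\hat F_n}(t)-m_{\hat F_n}(t)\}\to0\quad\text{in probability.}$$

McLain and Ghosh (2011) derive normality of their unsmoothed estimator from a process limit of this kind, with $r_n=\sqrt{nh_n}$ and covariate bandwidth $h_n$. Under the hypotheses of the corollary, the smoothed estimator has the same limit once $N\gg r_n^{2/3}\log r_n$. Bernstein smoothing generally requires $N\gg r_n$.

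## 4 Discussion

Protection against spurious crossings does not force the Bernstein rate, however many crossings the original curves have. We have not determined the best rate. For nonincreasing MRL functions, the least worst-case error of a crossing diminishing smoother lies between the orders $\log N/N$ and $(\log N/N)^{3/4}$.

The results are asymptotic in $N$. The constants have not been optimized, and we make no claim about performance at moderate degrees. The bound of order $w_N^2$ holds up to the endpoints for $V_N$, but for MRL functions it is proved only at interior ages.

## Appendix

We use four standard facts.

**(T1)** Each minor of a composition of two kernels is the integral, over increasing intermediate arguments, of the product of the corresponding minors. Thus compositions of TP kernels are TP. The kernel $\phi_v(x-y)$ is strictly TP, and the integer kernel $1/(i-j)!$, taken as zero for $i<j$, is TP (Karlin 1968).

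**(T2)** If a matrix $M$ is TP, then $Mx\preceq x$ (Karlin 1968, Chap. 5).

**(T3)** Every TP matrix is a limit of strictly TP matrices (Whitney). A matrix is strictly TP if all minors with consecutive rows and columns are positive (Fekete). See Pinkus (2010, Chap. 2).

**(T4)** If the Wronskians of smooth functions $f_1,\dots,f_r$ are positive on an interval for every $r\le k$, then $\det\{f_j(x_i)\}>0$ for $x_1<\dots<x_k$ in that interval (Karlin and Studden 1966, Chap. XI).

The following lemma is a form of the familiar differencing argument for TP families.

**Lemma 3** *Let $\mu_0,\dots,\mu_n$ be probability measures on the line and let $y_1<\dots<y_k$. If their masses on $(-\infty,y_1],(y_1,y_2],\dots,(y_k,\infty)$ form a TP matrix, then the matrix $\mu_i(y_s,\infty)-\mu_{i-1}(y_s,\infty)$ is TP.*

*Proof* By (T3) and row normalization, we may assume that the matrix of masses is strictly TP. Consider a minor of the new matrix with rows $i+1,\dots,i+q$ and columns $s_1,\dots,s_q$. It equals the determinant with rows

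$$\big(1,\ \mu_l(y_{s_1},\infty),\dots,\mu_l(y_{s_q},\infty)\big),\qquad l=i,\dots,i+q.$$

Subtracting adjacent columns gives the masses of $q+1$ successive intervals. By multilinearity this determinant is a sum of positive minors. Fekete's criterion completes the proof. □

*Proof of Lemma 1* The $s_j$ decrease from 1 and are nonnegative. Hence $LF$ is a mixture of the $p_j$ and the point mass $\delta_1$, and $S_{LF}>0$ on $[0,1)$.

For cut points in $(0,1)$, adjoining $\delta_0$ and $\delta_1$ at the two ends of a family preserves the hypothesis of Lemma 3. Applied to $\delta_0,p_1,\dots,p_J,\delta_1$, that lemma shows that $\psi_j(t)$ is TP. Put $\Psi_j(t)=d_j^{-1}\int_t^1\psi_j$, $\Psi_0=0$ and $\Psi_{J+2}=1$. A second application shows that

$$\beta_j=\Psi_{j+1}-\Psi_j,\qquad0\le j\le J+1,$$

is a TP family. Summation by parts gives $Vg=\sum_jg(\xi_j)\beta_j$, so $Vg\preceq g$ by (T2). Linear functions are fixed because $\sum_j\psi_j=1$.

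Let $\tilde R_F$ be the continuous function that equals $R_F$ on $[\xi_1,1]$ and has slope $-1$ on $I_1$. Then $R_{LF}=V\tilde R_F$. Given $F$ and $G$, put

$$c_j=\tilde R_F(\xi_j)+\tilde R_G(\xi_j),\qquad\theta_j=\tilde R_F(\xi_j)/c_j,$$

and discard the terminal indices at which $c_j=0$. Then

$$\theta_L(t):=\frac{R_{LF}(t)}{R_{LF}(t)+R_{LG}(t)}=\sum_j\theta_j\,\mu_t\{j\},\qquad \mu_t\{j\}=\frac{c_j\beta_j(t)}{\sum_lc_l\beta_l(t)}.$$

The family $\mu_t\{j\}$ is TP. For increasing $t_i$,

$$\theta_L(t_i)-\theta_L(t_{i-1})=\sum_{j\ge1}(\theta_j-\theta_{j-1})\{\mu_{t_i}[j,\infty)-\mu_{t_{i-1}}[j,\infty)\}.$$

Lemma 3 and (T2), with the $t_i$ taken in close pairs, give $\theta_L'\preceq(\theta_j-\theta_{j-1})_j$.

Next let $\theta=R_F/(R_F+R_G)$, extended to negative ages by setting $S_F=S_G=1$ there. Almost everywhere on its domain,

$$\theta'=\frac{S_FS_G\,(m_F-m_G)}{(R_F+R_G)^2}.\tag{7}$$

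For $j\ge2$ we have $\theta_j-\theta_{j-1}=\int_{I_j}\theta'$. Also, $\theta_0$ lies between $\theta_1$ and $\theta(-\infty)=1/2$, so $\theta_1-\theta_0$ has the sign of $\int_{-\infty}^{\xi_1}\theta'$. Since $m_F-m_G$ is constant on $(-\infty,0]$, it follows that $(\theta_j-\theta_{j-1})_j\preceq m_F-m_G$ on $[0,1)$. Finally, (7) for $LF$ and $LG$ shows that $\theta_L'$ has the sign of $m_{LF}-m_{LG}$. □

*Proof of Lemma 2* The constants in Steps 1–4 do not depend on $A$.

*Step 1: concentration.* The function $a$ is the density of $X_{J+1}$ when $(X_1,\dots,X_{J+1})$ has density

$$\Xi^{-1}\prod_{l=1}^{J+1}\phi_{1/\lambda}(x_l-x_{l-1})\prod_{l=1}^JQ(x_l),\qquad x_0=0.$$

Write $X_l=k_l+\vartheta_l$, with $k_l$ an integer and $\vartheta_l\in[-\frac12,\frac12)$. Call $l\in\{1,\dots,J\}$ *bad* if $|\vartheta_l|>1/8$.

Given the other coordinates, $X_l$ has density proportional to $Q(y)e^{-\lambda(y-\bar x)^2}$, where $\bar x$ is the midpoint of its neighbors. At bad positions $Q\le e^{-0.51\lambda}$. Integrating within $1/\lambda$ of the integer nearest to $\bar x$ shows that the normalizing constant is at least $c\lambda^{-1}e^{-\lambda/4}$. The conditional probability that $l$ is bad is therefore at most $Ce^{-\lambda/4}\le C/J$. Hence any $q$ given indices are all bad with probability at most $(C/J)^q$. If $\nu$ is the number of bad indices, then for each fixed $M\ge1$,

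$$E\,M^\nu\le(1+CM/J)^J\le e^{CM}.$$

Because $Q$ has period one, the increments $k_l-k_{l-1}$ are independent given the $\vartheta_l$. Their probabilities are proportional to $\exp\{-\lambda(k+\vartheta_l-\vartheta_{l-1})^2/2\}$. The conditional mean of $e^{|k_l-k_{l-1}|}$ is always at most $C$. It is at most $1+C/J$ when $|\vartheta_l-\vartheta_{l-1}|\le1/4$, since the weight of $k$ relative to that of 0 is then at most $e^{-\lambda k^2/4}$. Consequently

$$Ee^{|X|}\le C(1+C/J)^J\,E\,C^{2\nu+1}\le C.$$

Thus $X+\Pi-U$ has a bounded exponential moment. Convolving with $\phi_1$ proves (I).

*Step 2: minors.* For real $\zeta$, let $a(y,\zeta)=\Xi^{-1}\{\mathcal T^J\phi_{1/\lambda}(\cdot-\zeta)\}(y)$. By periodicity, $a(y,i)=a(y-i)$ for integers $i$. We have $3^{-5\lambda}\le Q\le1$, and hence $J^{-CJ}\le\Xi\le1$.

By (T1), a minor of order $k$ is $\Xi^{-k}$ times an integral of a product of positive normal determinants and $Jk$ values of $Q$. Replacing $Q$ by its minimum gives, for increasing arguments,

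$$\det\{a(y_r,\zeta_s)\}\ge3^{-5\lambda Jk}\det\{\phi_v(y_r-\zeta_s)\}>0,\qquad v=(J+1)/\lambda.\tag{8}$$

Let $b$ and $h_0$ be the densities of $X+\Pi$ and $X+\Pi-U$. For real $x$ and integer $j$, the kernel $b(x-j)$ is TP by (T1). So is

$$h_0(x-j)=\int_x^\infty\{b(y-j)-b(y-j+1)\}\,dy,$$

by Lemma 3. Since $K=h_0*\phi_1$, the kernel $K(x-j)$ is TP as well.

*Step 3: no combination is too small on a unit interval.* Let $h=\sum_{j=1}^J\gamma_jh_0(\cdot-j)$ with $\max_j|\gamma_j|=1$, and fix $x\in[0,J]$. We claim that

$$\max_{[x,x+1]}|h'|\ge J^{-CJ}.\tag{9}$$

With $\gamma_0=\gamma_{J+1}=0$, we have $h'=\sum_{i\ge0}\alpha_ia(\cdot-i)$, where

$$\alpha_i=\frac{P(i)}{e\,i!},\qquad P(i)=\sum_{j=0}^J(\gamma_{j+1}-\gamma_j)\,i(i-1)\cdots(i-j+1).$$

The polynomial $P$ has degree at most $J$. Its $j$th forward difference at 0 is $j!(\gamma_{j+1}-\gamma_j)$, and some $|\gamma_{j+1}-\gamma_j|$ is at least $1/J$. Hence $\max_{0\le i\le J}|P(i)|\ge2^{-J}/J$. By Lagrange interpolation, any $J+1$ integers in $[0,3J]$ include one at which $|P|\ge J^{-CJ}$. We can therefore choose integers $i_1<\dots<i_{2J}$ in $[0,3J]$ with

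$$|\alpha_{i_s}|\ge J^{-CJ}\quad\text{for all }s.\tag{10}$$

Put $y_r=x+r/(2J)$ and $M=\{a(y_r-i_s)\}_{r,s=1}^{2J}$. After removal of row and column factors, each at least $J^{-CJ}$, the normal determinant in (8) is a Vandermonde determinant. Its nodes $e^{i_s/(2Jv)}$ are at least $1/(2Jv)$ apart. Thus $\det M\ge J^{-CJ^2}$.

Since $a\le\sqrt\lambda$, every singular value of $M$ is at most $J^2$. The $(J+1)$th largest, $\sigma$, therefore satisfies $\sigma^J\ge J^{-2J}\det M$, so $\sigma\ge J^{-CJ}$. It follows that every matrix of rank at most $J$ differs from $M$ by at least $J^{-CJ}$ in some entry.

Let $\zeta_1<\dots<\zeta_q$, with $0\le q\le J$, be the real points at which $P$ changes sign. Choose a set $\mathcal R$ of $q$ rows that maximizes the positive determinant $\det\{a(y_r,\zeta_s)\}_{r\in\mathcal R}$. This is the maximal volume device (cf. Goreinov and Tyrtyshnikov 2001). By Cramer's rule, for each $r$ there are coefficients $|u_{rl}|\le1$ such that

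$$f_r(\zeta)=a(y_r,\zeta)-\sum_{l\in\mathcal R}u_{rl}\,a(y_l,\zeta)$$

vanishes at $\zeta_1,\dots,\zeta_q$. The matrix $\{f_r(i_s)\}$ is $M$ minus a matrix of rank at most $q$. Hence $|f_r(i_s)|\ge J^{-CJ}$ for some $r\notin\mathcal R$ and some $s$.

This $f_r$ is a constant multiple of the determinant of $a$ with rows $\mathcal R\cup\{r\}$ and columns $\zeta_1,\dots,\zeta_q,\zeta$. By (8), it changes sign exactly where $P$ does. All nonzero terms on the right of

$$h'(y_r)-\sum_{l\in\mathcal R}u_{rl}h'(y_l)=\sum_{i\ge0}\alpha_if_r(i)$$

therefore have the same sign. By (10), one of them has modulus at least $J^{-CJ}$. This proves (9).

*Step 4: Wronskian matrices.* Suppose in addition that $\gamma$ is supported on a set of $k$ indices. We claim that, for an absolute constant $C_0\ge1$,

$$\max_{0\le r<k}\Big|\sum_j\gamma_jK^{(r)}(x-j)\Big|\ge J^{-C_0J}.\tag{11}$$

Since $h_0$ is a mixture of translates of $\phi_{1/\lambda}$, the function $h$ is analytic and $\|h^{(r)}\|_\infty\le J^{CJ}$ for $r\le J$. By (9) and the bound on $h''$, we have $|h'|\ge J^{-CJ}$ on a subinterval of $[x,x+1]$ of length at least $J^{-CJ}$. Hence

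$$\int_x^{x+1}h^2\ge J^{-CJ}.\tag{12}$$

By Step 2 and (T2), $h$ changes sign at no more than $k-1$ points $e_s$. Put

$$\omega(y)=\prod_s\frac{y-e_s}{1+|e_s-x|}.$$

Then $h\omega$ does not change sign, and $|\omega(y)|\le(1+|y-x|)^J$.

For $y\in[x,x+1]$, each factor of $\omega$ with $|e_s-x|>2$ has modulus at least $1/3$. The other factors have denominators at most 3, and the interpolation remainder formula gives

$$|h(y)|\le J^{CJ}\prod_{|e_s-x|\le2}|y-e_s|.$$

Thus $|\omega|\ge J^{-CJ}|h|$ on $[x,x+1]$, and (12) yields

$$\Big|\int h(y)\,\omega(y)\,\phi_1(x-y)\,dy\Big|\ge J^{-CJ}.$$

Expanding $\omega$ in Hermite polynomials gives $\omega(y)\phi_1(x-y)=\sum_{r<k}\kappa_r\phi_1^{(r)}(x-y)$, where $|\kappa_r|\le J^{CJ}$ by Parseval's identity. The last integral equals $\sum_{r<k}\kappa_r(h*\phi_1)^{(r)}(x)$, which proves (11).

*Step 5: passage to a polynomial.* The Fourier coefficients of $Q$ are nonnegative, sum to one, and belong to frequencies of modulus at most $10\pi\lambda$. Therefore, for $u_0>0$,

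$$\sup_{|u|\ge u_0}|\widehat{\mathcal Tf}(u)|\le e^{-u_0^2/(2\lambda)}\sup_{|u|\ge u_0-10\pi\lambda}|\hat f(u)|.$$

Start at $u_0=\Omega$ and iterate $\lceil\Omega/(20\pi\lambda)\rceil$ times. This number is at most $J$ for large $J$, and each factor is at most $e^{-\Omega^2/(8\lambda)}$. Since $\mathcal T^l\phi_{1/\lambda}$ has mass at most one,

$$\sup_{|u|\ge\Omega}|\hat a(u)|\le\Xi^{-1}\exp\Big(-\frac{\Omega^3}{160\pi\lambda^2}\Big)\le J^{(C-cA^3)J}.$$

We also have $|\hat K(u)|\le|\hat a(u)|e^{-u^2/2}$.

Let $r\le J$, $|x|\le J$ and $|u|\le\Omega$. The $r$th derivative of the Taylor remainder in (6) is at most $\Omega^r(\Omega J)^n/n!$, where $n=D+1-r\ge9\Omega J$. Fourier inversion now gives

$$|K^{*(r)}(x)-K^{(r)}(x)|\le J^{(C-cA^3)J}+\Omega^{J+1}e^{-9\Omega J}.$$

Fix $A$ so that the right side is at most $J^{-(C_0+1)J}$ for all large $J$. This proves (II).

For any $j_1<\dots<j_k$ and $x\in[0,J]$, the Wronskian of the functions $K(x-j_s)$ is nonnegative by Step 2 and nonzero by (11). By (11) again, its matrix stays invertible along the segment from $K$ to $K^*$. All the corresponding Wronskians of $K^*$ are thus positive, and (T4) proves (III). □

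*Proof of Theorem 1* By Lemmas 1 and 2, only the error bound remains. Parts (I) and (II) of Lemma 2 give $p_j(t)\le CJe^{-|Jt-j|}$. Since $\psi_j\le\min(\bar P_j,1-\bar P_{j-1})$,

$$|\xi_j-j/J|\le C/J,\qquad0\le\psi_j(t)\le Ce^{-|Jt-j|}.\tag{13}$$

For a Lipschitz function $g$, let $g_j'$ be the mean of $g'$ on $I_j$. By (4),

$$g(t)-V_Ng(t)=\sum_j\Big\{g_j'\int_t^1\psi_j-\int_{I_j\cap[t,1]}g'\Big\}.$$

The $j$th term is $g_j'\int_t^1\psi_j$ if $I_j$ lies to the left of $t$, and $-g_j'\int_0^t\psi_j$ if it lies to the right. If $t\in I_j$, its modulus is at most $2d_j\operatorname{ess\,sup}_{I_j}|g'|$. Hence

$$|V_Ng(t)-g(t)|\le\frac CJ\sum_je^{-|Jt-j|}\operatorname*{ess\,sup}_{I_j}|g'|.\tag{14}$$

For $g\in C^2[0,1]$, apply (14) to $g$ minus its tangent at $t$. This gives the bound $C\|g''\|_\infty/J^2$. □

*Proof of Theorem 2* The first assertion follows from Lemmas 1 and 2. Write $S,R,m$ for the functions of $F$, and $S_L,R_L,m_L$ for those of $L_NF$.

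For (I), fix $t$ and put $\mu=m(t)$. Suppose first that $\mu\ge C_1/J$, where $C_1$ is a large absolute constant. For $s\le t$, (1) gives $1\le S(s)/S(t)\le e^{(t-s)/\mu}$. For $s\ge t$, we have $\mu S(s)\ge R(s)\ge S(t)(\mu-s+t)$. In both cases

$$\Big|\frac{S(s)}{S(t)}-1\Big|\le\frac{|s-t|}{\mu}e^{|s-t|/\mu}.\tag{15}$$

By (3), (13) and (15), $S_L(t)=S(t)\{1+O(1/(J\mu))\}$. Applying (14) to $\tilde R_F$ gives $R_L(t)=\tilde R_F(t)+O\{S(t)/J\}$. The difference $\tilde R_F(t)-R(t)$ vanishes for $t\ge\xi_1$. Otherwise it is at most $\xi_1\le CS(t)/J$, by (15) with $s=0$. Division gives $|m_L(t)-\mu|\le C/J$.

Now suppose that $\mu<C_1/J$. It suffices to show that $m_L(t)\le C/J$, which is trivial if $1-t<C_1/J$. Otherwise define

$$m_G(s)=\min[\max\{m(s),C_1/J\},\,1-s].$$

This function is positive, nonincreasing and 1-Lipschitz, because $m(s)+s$ is nondecreasing. By (1), it is the MRL function of a distribution $G$ on $(0,1]$. We have $m\le m_G$ and $m_G(t)=C_1/J$. Order preservation and the first case give $m_L(t)\le m_{L_NG}(t)\le C/J$.

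For (II), let $t\in[\eta,1-\eta]$, and allow constants to depend on $F$ and $\eta$. Since $\|\tilde R_F-R\|_\infty=O(J^{-2})$, the proof of Theorem 1 gives $R_L(t)-R(t)=O(J^{-2})$. Let $\bar\xi_j$ be the midpoint of $I_j$. The weight $\psi_1(t)$ is exponentially small, so Taylor's formula and (13) give

$$S_L(t)-S(t)=S'(t)\Big\{\sum_j\bar\xi_j\psi_j(t)-t\Big\}+O(J^{-2}).$$

For $j/J\in[\eta/4,1-\eta/4]$, the density $p_j$ is within $O(e^{-cJ})$ in total variation of the law of $(j+Y)/J$. Since $a$ is even, $EY=1/2$. Thus, when $|j/J-t|\le\eta/2$,

$$\bar\xi_j=j/J+O(e^{-cJ}),\qquad\psi_j(t)=\Pr(j-1\le Jt-Y<j)+O(e^{-cJ}).$$

The other indices make an exponentially small contribution, so

$$\sum_j\bar\xi_j\psi_j(t)=J^{-1}\{E\lfloor Jt-Y\rfloor+1\}+O(e^{-cJ}).$$

Since $E\lfloor y+U\rfloor=y$ for every real $y$, (5) gives $E\lfloor Jt-Y\rfloor=Jt-1$. Hence $S_L(t)-S(t)=O(J^{-2})$, and (II) follows by division. □

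*Proof of Theorem 3* We use the harmonic majorization argument from the theory of fast decreasing polynomials (cf. Ivanov and Totik 1990). Let $\epsilon$ be the supremum in question. It is positive because $S_H>0$ on $[0,1)$, and we may assume that $\epsilon\le N^{-1/2}$.

Put $t_0=\frac12-2\epsilon$ and $\rho(x)=R_H(t_0+x)/R_H(t_0)$. For $-\frac14\le x\le0$ we have $m_H(t_0+x)\ge\epsilon+|x|$, so $\rho(x)\le1+|x|/\epsilon$ by (1). For $0\le x\le\frac14$ we have $m_H(t_0+x)\le3\epsilon$, so $\rho(x)\le e^{-x/(3\epsilon)}$.

The trigonometric polynomial $f(u)=\rho(\frac14\sin u)$ has degree at most $N+1$. It satisfies $f(0)=1$ and, for real $u$,

$$\log|f(u)|\le\log(1+|u|/\epsilon)-\frac{u}{24\epsilon}1_{[0,1]}(u).$$

The Poisson inequality for functions of exponential type (Boas 1954, Chap. 6) gives

$$\log|f(x+iy)|\le(N+1)|y|+\frac1\pi\int\frac{|y|\log|f(u)|}{(u-x)^2+y^2}\,du.$$

On the circle $|x+iy|=\epsilon$, the term $\log(1+|u|/\epsilon)$ contributes at most $C$, by scaling. For $u\in[\epsilon,1]$ the denominator is at most $4u^2$, so the negative term contributes at most $-c(|y|/\epsilon)\log(1/\epsilon)$. The mean of $\log|f|$ over the circle is at least $\log|f(0)|=0$. Therefore $(N+1)\epsilon\ge c\log(1/\epsilon)-C$, and the result follows from $\epsilon\le N^{-1/2}$. □

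*Proof of Corollary 1* Let $D_n=r_n(S_{\hat F_n}-S_F)$. These processes vanish at 0, are bounded in probability, and are asymptotically uniformly equicontinuous. By (3) and (13),

$$\sup_{0\le s<1}\big|r_n\{S_{L_N\hat F_n}(s)-S_{L_NF}(s)\}-D_n(s)\big|\to0\quad\text{in probability.}$$

The same then holds after integration over $[t,1]$. The proof of Theorem 2 shows that $S_{L_NF}(t)-S_F(t)$ and $R_{L_NF}(t)-R_F(t)$ are $O(w_N^2)$. Smoothing therefore changes both $S_{\hat F_n}(t)$ and $R_{\hat F_n}(t)$ by $o_p(1/r_n)$. Since $S_F(t)>0$, the same is true of their ratio. □

## References

Babu GJ, Canty AJ, Chaubey YP (2002) Application of Bernstein polynomials for smooth estimation of a distribution and density function. J Stat Plann Inference 105:377–392

Berens H, DeVore R (1980) A characterization of Bernstein polynomials. In: Cheney EW (ed) Approximation theory III. Academic Press, New York, pp 213–219

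Boas RP (1954) Entire functions. Academic Press, New York

Carnicer JM, Peña JM (1993) Shape preserving representations and optimality of the Bernstein basis. Adv Comput Math 1:173–196

Chaubey YP, Sen PK (1999) On smooth estimation of mean residual life. J Stat Plann Inference 75:223–236

Cottin C, Gavrea I, Gonska HH, Kacsó DP, Zhou DX (1999) Global smoothness preservation and the variation-diminishing property. J Inequal Appl 4:91–114

Goreinov SA, Tyrtyshnikov EE (2001) The maximal-volume concept in approximation by low-rank matrices. Contemp Math 280:47–51

Hall WJ, Wellner JA (1981) Mean residual life. In: Csörgő M, Dawson DA, Rao JNK, Saleh AKME (eds) Statistics and related topics. North-Holland, Amsterdam, pp 169–184

Ivanov KG, Totik V (1990) Fast decreasing polynomials. Constr Approx 6:1–20

Karlin S (1968) Total positivity, vol I. Stanford University Press, Stanford

Karlin S, Studden WJ (1966) Tchebycheff systems: with applications in analysis and statistics. Interscience, New York

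Korovkin PP (1960) Linear operators and approximation theory. Hindustan Publishing, Delhi

Leblanc A (2012) On estimating distribution functions using Bernstein polynomials. Ann Inst Stat Math 64:919–943

McLain AC, Ghosh SK (2011) Nonparametric estimation of the conditional mean residual life function with censored data. Lifetime Data Anal 17:514–532

Pinkus A (2010) Totally positive matrices. Cambridge University Press, Cambridge

Schoenberg IJ (1959) On variation diminishing approximation methods. In: Langer RE (ed) On numerical approximation. University of Wisconsin Press, Madison, pp 249–274
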